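# A Separation Principle for Aided Inertial Navigation with Unknown Gyroscope Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position observers are much easier to design when velocity and attitude are measured. We determine when these measurements can be replaced by an Inertial Measurement Unit (IMU) and a magnetometer, for every aiding sensor at once. The motion has bounded speed, acceleration and angular rate, and the magnetic field is known and not vertical. The accelerometer is unbiased, and the gyroscope has an unknown constant bias in a known ball. The position observer is arbitrary, provided that it is exponentially input-to-state stable with a linear gain. If the acceleration bound, or the product of the bias and speed bounds, is below an explicit limit, a constant-gain filter turns this observer into a globally exponentially convergent estimator of position, velocity, attitude and bias. No further excitation is needed. On a general closed invariant set of motions, such a conversion is always possible if and only if the set contains no pair of "twin" motions, which we describe. For Lipschitz aiding sensors, solvability then reduces to a test on constant translations of the path. For a single range and bounded paths in a twin-free set, the exact condition is that the paths be uniformly non-planar.

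## 1. Introduction

### 1.1 Motivation and prior work

Observers for aided inertial navigation are usually developed one sensor at a time. The problem is first solved with measured velocity, as in Batista et al. (2011) and Hamel and Samson (2017) for ranges and bearings. Replacing the velocity sensor by an IMU then calls for a new model, a new observer and a new excitation condition. Examples are Wang et al. (2022) for vision and Sifour et al. (2025) for a single range. The latter work lifts the problem to a linear time-varying (LTV) system of dimension 13. For a bias-free IMU, it gives a sufficient excitation condition involving two derivatives of the specific force.

There are signs that this second step should need no new excitation. Lemma 3 of Sifour et al. (2025), which is our starting point, in effect tests only the kernel of a nilpotent state matrix. In navigation, this kernel consists of the constant translations of the path. Berkane et al. (2021, Lemma 1) prove a statement of this kind for linear position outputs. Berkane (2026, Theorem 11) gives the exact criterion for constant dynamics with real spectrum and applies it to lifted range models. All these results concern Gramians of linear systems. They do not cover sensors without a linear lift, or a gyroscope bias, which multiplies the unknown state.

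The closest stability results rely on direct or linear position information. Grip et al. (2015) obtain global exponential stability with gyroscope bias under satellite aiding. Berkane et al. (2021) obtain semi-global exponential stability with gyroscope bias for persistently exciting linear position outputs, and explicitly leave out the single range. Van Goor et al. (2023) obtain almost global stability from position measurements and a bias-free IMU.

We ask whether the second step can be carried out once for all sensors. Given any observer that finds the position from measured velocity and attitude, can it be run from an IMU instead?

### 1.2 Contributions and organization

We work with the bounded motions, the unbiased accelerometer and the known reference vector of Section 3. The contributions are as follows.

- **An explicit converter (Theorem 1).** Under a bound on the acceleration, or on bias times speed, one filter converts every position observer that is exponentially input-to-state stable with a linear gain. Its tuning depends on that observer only through the gain. Convergence is global, exponential and robust to noise, and includes the gyroscope bias.
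- **The exact domain of validity (Theorem 2 and Proposition 3).** On a closed invariant set of motions, the only obstruction is a pair of twins. For motions described by bounds alone, this gives a sharp threshold.
- **A nonlinear, global form of the kernel test (Theorem 4 and Corollary 5).** In the absence of twins, only constant translations need to be tested, for any Lipschitz sensor. For one range and bounded paths, uniform non-planarity is necessary and sufficient.

The key property of the filter is that its gain from position error to velocity, attitude and bias error can be made arbitrarily small, globally. It can therefore be fed by an observer that it feeds in turn.

Several ingredients are classical. These are the small-gain argument (Jiang et al., 1994), the comparison of integrated specific force with velocity increments (Wu and Pan, 2013), and the TRIAD construction (Black, 1964). We also use vector-based bias estimation (Batista et al., 2012), parameter projection (Krstić et al., 1995) and supervised observer banks (Chong et al., 2015).

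Sections 2 and 3 fix the notation and the problem. Section 4 presents the separation principle, Section 5 the observability test, and Section 6 examples. The longer proofs are in the Appendix.

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $e_1,e_2,e_3$ for the standard basis, and $[x]_\times$ for the cross-product matrix. The rotation by $\psi$ about $e_3$ is $R_3(\psi)$, and $x_\perp:=x_1+\mathrm i x_2$. The projection onto the closed ball of radius $\rho$ about the origin is $\operatorname{sat}_\rho$. We set $\mathcal T(x,x'):=[\,x\ \ x'\ \ x\times x'\,]$.

For $\lambda>0$, define
$$\|f\|_{\lambda,t}:=\sup_{0\le s\le t}e^{-\lambda(t-s)}|f(s)|,$$
abbreviated to $\|f\|_t$ or $\|f\|$. This quantity can only grow when $\lambda$ decreases. If $|f|\le F$ and $e^{\lambda t}F(t)$ is nondecreasing, then $\|f\|_t\le F(t)$. In particular, a pointwise bound by such norms is also a bound on $\|f\|_t$. Finally,
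$$\int_0^te^{-h(t-s)}|f(s)|\,ds\le \frac2h\|f\|_t\qquad\text{if }\lambda\le h/2. \tag{1}$$

## 3. Problem Formulation

Fix $V,A,\Omega,B>0$. A *motion* is a locally Lipschitz solution, defined for all $t\in\mathbb R$, of
$$\dot p=v,\qquad \dot v=g+Ra,\qquad \dot R=R[\omega]_\times, \tag{2}$$
with $R\in\mathrm{SO}(3)$, $|v|\le V$, $|\dot v|\le A$ and $|\omega|\le\Omega$. The position need not be bounded. From $t=0$ onwards we measure
$$\omega_y=\omega+b+\eta_\omega,\qquad a_y=a+\eta_a,\qquad m_y=\mu+\eta_m,\qquad \mu:=R^\top m. \tag{3}$$
The bias $b$ is constant and unknown, with $|b|\le B$. The noise $\eta=(\eta_\omega,\eta_a,\eta_m)$ is measurable with $|\eta|\le1$. Any other fixed bound would serve.

The gravity vector $g$ and the unit vector $m$ are known, and
$$G:=|m\times g|>0 .$$
We choose the inertial axes so that $m=e_3$ and $g=(-G,0,g_3)^\top$.

The vehicle also carries an aiding sensor with output $y$. This sensor may be nonlinear or intermittent, and it may depend on unknown parameters. It enters only through the following notion.

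**Definition 1 (Aiding observer).** An *aiding observer* on a set $\mathcal M$ of motions is a causal system with inputs $y$ and $\hat u=(\hat v,\hat R,\hat\omega)\in\mathbb R^3\times\mathbb R^{3\times3}\times\mathbb R^3$, and with output $\bar p$, that has the following property. There are $\gamma,\lambda_0>0$ such that, along every motion in $\mathcal M$,
$$|\bar p(t)-p(t)|\le\gamma\|\hat u-u\|_{\lambda_0,t}+\nu(t),\qquad u:=(v,R,\omega). \tag{4}$$
The *residual* $\nu$ is locally bounded and does not depend on $\hat u$.

Typically $\nu$ is a decaying exponential plus a multiple of the fading norm of the sensor noise. Inequality (4) is needed only for the bounded inputs that our filters produce. We consider only observers whose interconnection with these filters has solutions on $[0,\infty)$, as do all those constructed here.

For example, let $y=C_p(t)p$, with $C_p$ bounded, piecewise continuous and persistently exciting. Then $\dot{\bar p}=\hat v-C_p^\top(C_p\bar p-y)$ is an aiding observer, since its error obeys an exponentially stable linear equation (Anderson, 1977) driven by $\hat v-v$.

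Write $\tilde p=\bar p-p$, $\tilde v=\hat v-v$, $\tilde R=\hat R-R$ and $\tilde b=\hat b-b$. Let $E_0$ be the sum of $1+|p(0)|$ and the norm of the estimator's initial state, and put
$$d(t):=E_0e^{-\lambda t}+\|\eta\|_t .$$

**Definition 2 (Convergent estimator).** A causal system with inputs $(\omega_y,a_y,m_y,y)$ and outputs $(\bar p,\hat v,\hat R,\hat b)$ is a *convergent estimator* on $\mathcal M$, with residual $\nu$, if there are $C,\lambda>0$ such that
$$|\tilde p(t)|+|\tilde v(t)|+|\tilde R(t)|+|\tilde b(t)|\le C\big(d(t)+\|\nu\|_t\big) \tag{5}$$
for all $t\geq0$, all motions in $\mathcal M$, and all admissible biases and noises.

The estimate $\hat R$ is a $3\times3$ matrix. Replacing it by a nearest rotation at most doubles its error.

We say that the *separation principle* holds on a set $\mathcal E$ of motions if the following is true. For every $\mathcal M\subseteq\mathcal E$, every sensor and every aiding observer on $\mathcal M$, there is a convergent estimator on $\mathcal M$ with the same residual.

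## 4. Main results

### 4.1 Proposed Observer Architecture

In this subsection we assume that
$$A<G\qquad\text{or}\qquad 50\,BV|g|\le G^2 . \tag{6}$$
The first alternative allows any bias bound. The second allows any acceleration bound, and hence intervals of free fall.

The filter has gains $h_0>0$ and $\varepsilon,k\in(0,1]$. Put $h_1:=\varepsilon^2$ and $\rho_i:=\min\{A,2h_iV\}$. Fix $h_0$ so that
$$2\delta_0:=G-\rho_0-3B(|g|+\rho_0)/h_0>0. \tag{7}$$
If $A<G$, any large $h_0$ works. Under the second alternative, $h_0=G/(5V)$ works, because the two subtracted terms are at most $0.4G$ and $0.42G$. We also require $4\varepsilon^2V\le G$.

*Reference vectors.* With $\hat\omega:=\omega_y-\hat b$, and for $i=0,1$, let
$$\begin{aligned}\dot w_i&=-\hat\omega\times w_i+h_i(a_y-w_i),\\ \dot r_i&=h_i(\hat v-r_i),\qquad f_i:=\operatorname{sat}_{\rho_i}\!\big(h_i(\hat v-r_i)\big)-g .\end{aligned} \tag{8}$$
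The vectors $w_i$ and $f_i$ represent the same low-pass filtered specific force, in the body frame and the inertial frame respectively.

*Attitude and velocity.* Since $|f_1+g|\le G/2$, we have $\det\mathcal T(m,f_1)=|m\times f_1|^2\ge G^2/4$. Let
$$\begin{aligned}\hat R^\top&:=\operatorname{sat}_2\!\big(\mathcal T(m_y,w_1)\mathcal T(m,f_1)^{-1}\big),\qquad \hat v:=\operatorname{sat}_V(\xi),\\ \dot{\hat p}&=\xi+2\varepsilon(\bar p-\hat p),\qquad \dot\xi=g+\hat Ra_y+\varepsilon^2(\bar p-\hat p).\end{aligned} \tag{9}$$

*Gyroscope bias.* Put $\theta(x):=\arctan(x_2/x_1)$ and $\operatorname{inv}(x):=x/\max\{|x|^2,\delta_0^2\}$. Let
$$\begin{aligned}\dot{\hat m}&=-\hat\omega\times m_y+m_y-\hat m,\\ \dot\phi&=h_0\,a_y^\top\operatorname{inv}(m_y\times w_0)+\sigma, &\sigma&:=\theta(f_0)-\phi,\\ \dot{\hat b}&=\operatorname{Proj}(\hat b,\tau), &\tau&:=-m_y\times\hat m-k\sigma m_y .\end{aligned} \tag{10}$$
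Here $|\hat b(0)|\le2B$ and
$$\operatorname{Proj}(\hat b,\tau):=\tau-\min\{1,(|\hat b|/B-1)_+\}\,\frac{(\hat b^\top\tau)_+}{|\hat b|^2}\,\hat b ,$$
where the correction is zero for $|\hat b|\le B$. This definition gives
$$|\hat b|\le2B,\qquad \tilde b^\top\dot{\hat b}\le\tilde b^\top\tau,\qquad |\dot{\hat b}|\le|\tau| . \tag{11}$$

The first term of $\tau$ corrects the bias across the magnetic field. The second slowly corrects the component along the field, which the magnetometer does not see.

The filter has 25 states and is locally Lipschitz, with no finite escape time. Its outputs are bounded and do not depend instantaneously on $\bar p$.

**Theorem 1.** *Assume (6) and let $\kappa>0$. If $\varepsilon$ is small enough, and $k$ is then small enough, the following hold.*

*i) There are $C,\lambda>0$ such that, for every motion, every admissible bias and noise, every initial state with $|\hat b(0)|\le 2B$, and every locally bounded measurable input $\bar p$,*
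$$|\tilde v(t)|+|\tilde R(t)|+|\tilde b(t)|\le\kappa\|\tilde p\|_t+Cd(t). \tag{12}$$

*ii) The interconnection of (8)–(10) with any aiding observer on $\mathcal M$ whose gain satisfies $\gamma\kappa\le1/2$ is a convergent estimator on $\mathcal M$.*

**Proof.** Item i) is proved in Appendix A.1. For ii), decrease $\lambda$ so that $\lambda\le\lambda_0$. Since $\hat\omega-\omega=\eta_\omega-\tilde b$, inequalities (4) and (12) give
$$\|\tilde p\|_t\le\gamma\kappa\|\tilde p\|_t+\gamma(C+1)d(t)+\|\nu\|_t .$$
The left side is finite, because $\hat u-u$ is bounded. Hence $\|\tilde p\|_t\le2\gamma(C+1)d(t)+2\|\nu\|_t$. Substituting this into (12) gives (5). $\square$

### 4.2 Exact Domain of the Separation Principle

An *envelope* is a set of motions that is invariant under time shifts and translations of $p$, and closed under locally uniform convergence of $(p,v,R)$. The set $\mathcal E(V,A,\Omega)$ of all motions is an envelope.

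**Definition 3 (Twins).** Two motions are *twins* if $p'-p$ is bounded and
$$a'=a,\qquad \mu'=\mu,\qquad \omega'-\omega=\delta,$$
where $\delta$ is a constant vector with $0<|\delta|\le2B$.

**Theorem 2.** *The separation principle holds on an envelope if and only if the envelope contains no pair of twins.*

The proof is in Appendix A.2. The estimator used there is a finite bank of the filters (8)–(10), together with a selection rule. That rule is an existence argument, and no efficiency is claimed for it.

The next result shows that twins are exceptional. The vehicle must rotate only about the magnetic field, and its acceleration must contain a spectral line of amplitude exactly $G$.

**Proposition 3.** *If a motion has a twin, then $\mu$ is constant and, for some $\beta$ with $0<|\beta|\le2\min\{B,\Omega\}$,*
$$\lim_{T\to\infty}\Big|\frac1T\int_0^Te^{\mathrm i\beta t}\,\dot v_\perp(t)\,dt\Big|=G. \tag{13}$$
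*The separation principle holds on $\mathcal E(V,A,\Omega)$ if and only if*
$$\min\{A,\ 2BV,\ 2\Omega V\}<G. \tag{14}$$

**Proof.** Let $\Psi=R'R^\top$. Since $\mu'=\mu$, this rotation fixes $m$, so $\Psi=R_3(\psi(t))$. From $\dot\Psi=\Psi[R\delta]_\times$ we obtain $R\delta=\dot\psi\,m$. Thus $\dot\psi$ is continuous with modulus $|\delta|$, and is therefore a constant $\beta$. It follows that $\mu=\delta/\beta$ and $|\beta|=|\delta|\le2\min\{B,\Omega\}$.

The equality $a'=a$ means $\dot v'-g=\Psi(\dot v-g)$, that is,
$$\dot v'_3=\dot v_3,\qquad \dot v'_\perp+G=e^{\mathrm i\psi}(\dot v_\perp+G). \tag{15}$$
The long-time averages of $\dot v'_\perp$ and $e^{\mathrm i\psi}$ vanish, which gives (13). The limit in (13) is at most $A$. Integration by parts shows that it is also at most $|\beta|V$. Hence (14) excludes twins.

Suppose now that (14) fails. Take $\beta=2\min\{B,\Omega\}$, $p_3=p_3'=0$ and
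$$p_\perp=-\frac G{\beta^2}e^{-\mathrm i\beta t},\quad p'_\perp=-\frac G{\beta^2}e^{\mathrm i\beta t},\quad R=R_3\!\left(-\tfrac{\beta t}2\right),\quad R'=R_3\!\left(\tfrac{\beta t}2\right). \tag{16}$$
Both motions have acceleration $G\le A$, speed $G/\beta\le V$ and angular rate $\beta/2\le\Omega$. They satisfy (15) with $\psi=\beta t$, so they are twins. Theorem 2 completes the proof. $\square$

## 5. Observability Analysis

We now consider a sensor
$$y=H(p,v,R)+\eta_y,$$
where $H$ is Lipschitz on $\mathbb R^3\times\mathbb R^3\times\mathbb R^{3\times3}$ and $\eta_y$ is locally bounded. In this section, convergence means (5) with $\nu=|\eta_y|$. The *translation test* for a motion and a vector $q\in\mathbb R^3$ is
$$\max_{s\in[t-T,t]}\big|H(p(s)+q,v(s),R(s))-H(p(s),v(s),R(s))\big|\ge\alpha|q| . \tag{17}$$
It involves no error in velocity, gravity, attitude or bias.

**Theorem 4.** *Let $\mathcal M$ be a shift-invariant subset of an envelope without twins. Let its paths lie in a known closed set $\mathcal D\subseteq\mathbb R^3$.*

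*i) Suppose there are $T,\alpha>0$ such that (17) holds for all motions in $\mathcal M$, all $t$, and all $q$ with $p(t)+q\in\mathcal D$. Then a convergent estimator exists on $\mathcal M$.*

*ii) Suppose a convergent estimator exists on $\mathcal M$. Then there are $T,\alpha>0$ such that (17) holds for all $t$ whenever a motion and its translate by $q$ both belong to $\mathcal M$.*

The proof is in Appendix A.3. The test is therefore necessary and sufficient when $\mathcal M$ is translation invariant.

It is also exact for bounded paths, in the following sense. Let $\mathcal M_0$ be shift invariant with $|p|\le D$, and let $\mathcal M_\varrho$ consist of its translates by vectors of length at most $\varrho$. In the absence of twins, estimators exist on all the sets $\mathcal M_\varrho$ exactly when, for each $\varrho$, the test holds uniformly on $\mathcal M_\varrho$ for $|q|\le\varrho$. Indeed, for necessity apply ii) to $\mathcal M_{2\varrho}$. For sufficiency apply i) with $\mathcal D$ the ball of radius $D+\varrho$, using the test at radius $2(D+\varrho)$.

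**Corollary 5 (Single range).** *Let $H=|p|$. Let $\mathcal M_0$ be a shift-invariant subset of an envelope without twins, with $|p|\le D$. A convergent estimator of position, velocity, attitude and gyroscope bias exists on every $\mathcal M_\varrho$ if and only if there are $T,\alpha_0>0$ such that*
$$\max_{[t-T,t]}n^\top p-\min_{[t-T,t]}n^\top p\ge\alpha_0 \tag{18}$$
*for all motions in $\mathcal M_0$, all $t$ and all unit vectors $n$.*

Condition (18) says that the path never stays in a thin slab for a time $T$.

**Proof.** Assume (18), which is unchanged by translations. Let $\mathcal D$ be the ball of radius $D'=D+\varrho$, so that $|q|\le2D'$ in Theorem 4 i). The function
$$|p+q|^2-|p|^2=2q^\top p+|q|^2$$
oscillates by at least $2\alpha_0|q|$ on each window. Its modulus therefore reaches $\alpha_0|q|$. Since $|p+q|+|p|\le4D'$, inequality (17) holds with $\alpha=\alpha_0/(4D')$.

Conversely, take $T$ and $\alpha$ from Theorem 4 ii) applied to $\mathcal M_{D+1}$. Given a motion in $\mathcal M_0$, a time $t$ and a unit vector $n$, put
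$$p^\pm(s)=p(s)+\big(\pm1-n^\top p(t)\big)n .$$
These paths belong to $\mathcal M_{D+1}$ and differ by $2n$, so $|p^+|+|p^-|\ge2$. Moreover,
$$|p^+(s)|^2-|p^-(s)|^2=4n^\top(p(s)-p(t)).$$
Thus (17) gives $2\alpha\le2\max_s|n^\top(p(s)-p(t))|$, and (18) holds with $\alpha_0=\alpha$. $\square$

## 6. Examples

*A benchmark trajectory.* The figure-eight path of Sifour et al. (2025) is periodic and non-planar, so it satisfies (18). Its speed is below $11.7$ m/s, and $G=9.81/\sqrt2$ m/s² in that example. By (14) and Corollary 5, one range suffices for global exponential convergence with any unknown gyroscope bias up to $0.29$ rad/s.

*Failure above the threshold.* Suppose that the minimum in (14) exceeds $G$. In (16), take $p_3=p_3'=\iota\sin2\beta t$ with $\iota>0$ small. The two motions are still twins in $\mathcal E(V,A,\Omega)$, and both satisfy (18). Appendix A.3 therefore provides a single-range aiding observer.

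However, $|p|=|p'|$ at all times. With the biases $\pm\beta e_3/2$, all measurements coincide while the positions do not. The threshold (14) thus cannot be raised even for the single range.

*Accelerometer bias.* Let $R=R_3(\Omega t)$ and
$$p^\pm=\iota\,(\pm\cos\Omega t,\ \pm\sin\Omega t,\ \sin2\Omega t)^\top .$$
For small $\iota>0$, both motions lie in $\mathcal E(V,A,\Omega)$ and satisfy (18). They have the same range and attitude, and $a^+-a^-=-2\iota\Omega^2e_1$. Accelerometer biases $\pm\iota\Omega^2e_1$ make them indistinguishable.

Exact convergence is therefore impossible in general with an unknown accelerometer bias, however small its bound. Such a bias can still be included in $\eta_a$, and (5) then bounds its effect linearly.

*The vector measurement.* Without $m_y$, a rotation of the whole motion about the vertical through the anchor changes neither the range nor the IMU readings. The vector sensor therefore cannot be omitted from the principle.

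## 7. Conclusion

With an unbiased accelerometer, a known non-vertical reference vector and bounded speed, acceleration and angular rate, aided inertial navigation reduces to position estimation with known velocity and attitude, unless the envelope contains twins. The reduction applies to every aiding observer satisfying (4), is global, and also recovers the gyroscope bias. For Lipschitz sensors it leaves only constant translations to be tested.

The gains produced by the proof are conservative, and the resulting rate may be much slower than that of the aiding observer. Finding the best attainable rate, and evaluating the filter numerically, are left open.

## Appendix

### A.1 Proof of Theorem 1 i)

Take $\lambda=\min\{h_0/2,\varepsilon^2/4,k/32\}$. Constants $c$ depend only on $g,V,A,\Omega,B,h_0$. Constants $C$ may also depend on $\varepsilon$ and $k$. We write $O(d)$ for a term bounded by $Cd(t)$. Note that $\|d\|_t=d(t)$, that all initial errors are at most $CE_0$, and that $|\tilde b|\le3B$.

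**Step 1: reference vectors.** Let $\dot r_i^*=h_i(v-r_i^*)$ with $r_i^*(0)=v(0)$, and put $F_i:=h_i(v-r_i^*)-g$. Then
$$\dot F_i=h_i(\dot v-g-F_i),\qquad F_i(0)=-g .$$
This equation gives $|F_i+g|\le A$, while $|r_i^*|\le V$ gives $|F_i+g|\le2h_iV$. Hence $|F_i+g|\le\rho_i$.

The vector $W_i:=Rw_i$ satisfies
$$\dot W_i=\big(R(\tilde b-\eta_\omega)\big)\times W_i+h_i(\dot v-g+R\eta_a-W_i).$$
In the cross product, write $W_i=(W_i-F_i)+F_i$. The first part does not affect the norm of $W_i-F_i$, so
$$\tfrac{d}{dt}|W_i-F_i|\le-h_i|W_i-F_i|+(|g|+\rho_i)|\tilde b|+c|\eta| . \tag{19}$$
Since saturation is nonexpansive, (1) gives
$$|f_i-F_i|\le h_i\big(|\tilde v|+|r_i-r_i^*|\big)\le3h_i\|\tilde v\|+Cd .$$
Together with (19) and (1), this yields
$$|W_i-f_i|\le c\big(h_i\|\tilde v\|+\|\tilde b\|/h_i\big)+Cd. \tag{20}$$
Using instead $|\tilde b|\le3B$ in (19), and then (7), we also obtain
$$|W_0+g|\le G-2\delta_0+Cd. \tag{21}$$

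**Step 2: attitude and velocity.** We have $\mathcal T(\mu,R^\top f_1)=R^\top\mathcal T(m,f_1)$ and
$$m_y\times w_1-\mu\times R^\top f_1=m_y\times R^\top(W_1-f_1)+\eta_m\times R^\top f_1 .$$
The inverse in (9) is bounded by $c$, and $|R|=\sqrt3<2$. Hence $|\tilde R|\le c|W_1-f_1|+c|\eta|$, and (20) gives
$$\|\tilde R\|\le c\big(\varepsilon^2\|\tilde v\|+\varepsilon^{-2}\|\tilde b\|\big)+Cd. \tag{22}$$

The vector $\zeta=(\varepsilon(\hat p-p),\ \xi-v)$ satisfies
$$\dot\zeta=\varepsilon\begin{bmatrix}-2I_3&I_3\\-I_3&0\end{bmatrix}\zeta+\begin{bmatrix}2\varepsilon^2\tilde p\\ \varepsilon^2\tilde p+\tilde Ra+\hat R\eta_a\end{bmatrix}.$$
The block matrix has the single eigenvalue $-1$, so the transition matrix is bounded by $ce^{-\varepsilon t/2}$. Since $|\tilde v|\le|\zeta|$ and $|a|\le A+|g|$, inequality (1) gives
$$\|\tilde v\|\le c\big(\varepsilon\|\tilde p\|+\varepsilon^{-1}\|\tilde R\|\big)+Cd. \tag{23}$$

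**Step 3: error equations of the bias loop.** On the ball $\mathcal K=\{x:|x+g|\le G-\delta_0\}$ we have $x_1\ge\delta_0$, and $f_0\in\mathcal K$ at all times. Extend $\theta$ from a neighbourhood of $\mathcal K$ to a smooth, compactly supported function on $\mathbb R^3$. On $\mathcal K$, its gradient is $\operatorname{inv}(m\times x)$. Define
$$\tilde m:=\hat m-\mu,\qquad\tilde\phi:=\phi-\theta(W_0),\qquad\chi:=\theta(f_0)-\theta(W_0).$$
Then $\sigma=\chi-\tilde\phi$, and (20) gives
$$\|\chi\|\le c\big(\|\tilde v\|+\|\tilde b\|\big)+Cd. \tag{24}$$

We claim that there is a vector $\ell(t)$, with $|\ell|\le c$ and $\ell^\top\mu=1$, such that
$$\begin{aligned}\dot{\tilde m}&=\tilde b\times\mu-\tilde m+O(d),\\ \dot{\tilde\phi}&=\sigma-\ell^\top\tilde b+O(d),\\ \tau&=-\mu\times\tilde m-k\sigma\mu+O(d).\end{aligned} \tag{25}$$

The first line follows from $\dot\mu=-\omega\times\mu$ and (10).

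For the third line, note that $\hat m$ and $\phi$ obey linear equations with decay rate one and bounded forcing. Hence $|\hat m|+|\sigma|\le C(1+d)$. Since $|\eta|\le\min\{1,d\}$, the terms $\eta_m\times\hat m$ and $k\sigma\eta_m$ are $O(d)$.

For the second line, suppose first that $W_0(t)\in\mathcal K$. Put $n=\operatorname{inv}(\mu\times w_0)$, which is orthogonal to $w_0$. Then
$$\tfrac d{dt}\theta(W_0)=n^\top\big((\tilde b-\eta_\omega)\times w_0+h_0a_y\big).$$
Take $\ell=w_0\times n$. It is bounded by $c$, and $\ell^\top\mu=n^\top(\mu\times w_0)=1$. The map $\operatorname{inv}$ is Lipschitz, so $\operatorname{inv}(m_y\times w_0)=n+O(d)$. This proves the second line at such times.

If $W_0(t)\notin\mathcal K$, then (21) gives $Cd(t)\ge\delta_0$. Take $\ell=\mu$. The quantities $\dot\phi-\sigma$, $\frac d{dt}\theta(W_0)$ and $\tilde b$ are bounded by constants, the second because $\theta$ has compact support. They are therefore $O(d)$, and (25) is proved.

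**Step 4: the bias loop has small gain.** Put $x=\mu^\top\tilde b$ and $z=\tilde b\times\mu$, so that $|\tilde b|^2=x^2+|z|^2$. Since $\ell^\top\mu=1$ and $\dot\mu\perp\mu$, and by (11),
$$|\ell^\top\tilde b-x|\le c|z|,\qquad|\dot x|\le\Omega|z|+|\tau|,\qquad|\dot z|\le\Omega|\tilde b|+|\tau| .$$
The absence of $x$ from the bound on $\dot x$ is what removes the need for attitude excitation.

Set aside the $O(d)$ terms for the moment. Using (11), (25) and $\tilde m^\top z=\tilde b^\top(\mu\times\tilde m)$, we find
$$\begin{aligned}
\tfrac d{dt}\tfrac12\big(|\tilde m|^2+|\tilde b|^2\big)&\le-|\tilde m|^2-k\sigma x,\\
\tfrac d{dt}(-\tilde m^\top z)&\le-|z|^2+c|\tilde m|\big(|x|+|z|+|\tau|\big),\\
\tfrac d{dt}(\tilde\phi x)&\le\sigma x-x^2+c|x||z|+c|\tilde\phi|\big(|z|+|\tau|\big),\\
\tfrac d{dt}\tfrac12\tilde\phi^2&\le-\tfrac12\tilde\phi^2+\tfrac12\chi^2+c|\tilde\phi|\big(|x|+|z|\big).
\end{aligned}$$
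Add these inequalities with weights $1$, $k^{2/3}$, $k$ and $k^{7/6}$. The terms in $\sigma x$ cancel. The left side is the derivative of
$$U:=\tfrac12N^2-k^{2/3}\tilde m^\top z+k\tilde\phi x,\qquad N^2:=|\tilde m|^2+|\tilde b|^2+k^{7/6}\tilde\phi^2 .$$
For small $k$, we have $N^2/4\le U\le N^2$. Introduce
$$Y:=\big(|\tilde m|,\ k^{1/3}|z|,\ k^{1/2}|x|,\ k^{7/12}|\tilde\phi|\big),\qquad Z:=k^{7/12}|\chi| .$$
Then $|Y|^2\ge kN^2$ and $|\tau|\le2|Y|+Z+Cd$. The weighted cross terms are $c$ times
$$k^{1/6}Y_1Y_3+k^{1/3}Y_1Y_2+k^{2/3}Y_1|\tau|+k^{1/6}Y_2Y_3+k^{1/12}Y_2Y_4+k^{5/12}Y_4|\tau|+k^{1/12}Y_3Y_4+k^{1/4}Y_2Y_4 .$$
Every coefficient is at most $k^{1/12}$. The $O(d)$ terms contribute at most $CNd$ in total. Therefore, for small $k$,
$$\begin{aligned}\dot U&\le-\tfrac12|Y|^2+\tfrac12Z^2+ck^{1/12}\big(|Y|^2+Z^2\big)+CNd\\&\le-\tfrac k4N^2+Z^2+CNd\ \le\ -\tfrac k8U+k^{7/6}\chi^2+Cd^2 .\end{aligned}$$
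Since $\lambda\le k/32$, integration gives $U\le16k^{1/6}\|\chi\|^2+Cd^2$. With (24), we obtain
$$\|\tilde b\|\le ck^{1/12}\big(\|\tilde v\|+\|\tilde b\|\big)+Cd. \tag{26}$$

**Step 5: choice of the gains.** The errors $\tilde v$, $\tilde R$ and $\tilde b$ are bounded, so their norms are finite. For any given $\varepsilon$, inequality (26) yields
$$\|\tilde b\|\le\varepsilon^4\|\tilde v\|+Cd$$
once $k$ is small enough. Then (22) gives $\|\tilde R\|\le c\varepsilon^2\|\tilde v\|+Cd$, and (23) gives
$$\|\tilde v\|\le c\varepsilon\big(\|\tilde p\|+\|\tilde v\|\big)+Cd .$$
The constant $c$ does not depend on $\varepsilon$ or $k$. For small $\varepsilon$, it follows that
$$\|\tilde v\|+\|\tilde R\|+\|\tilde b\|\le c\varepsilon\|\tilde p\|+Cd .$$
Taking $c\varepsilon\le\kappa$ proves (12). $\square$

### A.2 Proof of Theorem 2

*Sufficiency.* Let the envelope $\mathcal E$ contain no twins, and let $\kappa>0$. By the proof of Theorem 1 ii), it suffices to construct a filter with bounded outputs that satisfies (12) on $\mathcal E$.

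Put $B_0=G^2/(50V|g|)$, and choose a finite $B_0/2$-net $\{b_i\}$ in the ball of radius $B$. For each $i$, run the filter of Theorem 1 with gyroscope input $\omega_y-b_i$ and bias bound $B_0$, and add $b_i$ to its bias estimate. Every filter with $|b-b_i|\le B_0$ satisfies (12). All the filters satisfy
$$|\tilde v|+|\tilde R|+|\tilde b|\le\Lambda:=2V+4+2B+2B_0 .$$
Put $K=3\Lambda/\kappa$.

We claim that there is $L\ge1$ with the following property. Take two motions in $\mathcal E$, with admissible biases. Suppose that, on an interval of length $L$, their noise-free readings (3) differ by at most $2/L$ almost everywhere and their positions by at most $2K$. Then their biases differ by at most $B_0/2$.

Otherwise there are counterexamples with $L\to\infty$. Shift each pair so that its interval is centred at zero, and translate it so that $p(0)=0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to two motions in $\mathcal E$. We may assume that the biases converge too.

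The derivatives $\dot v$ and $\dot R$ converge weak-$*$. Hence so do $a=R^\top(\dot v-g)$ and $[\omega]_\times=R^\top\dot R$. The limit motions therefore satisfy, on all of $\mathbb R$,
$$a'=a,\qquad\mu'=\mu,\qquad\omega'-\omega=b-b',\qquad|p'-p|\le2K,$$
with $B_0/2\le|b-b'|\le2B$. They are twins, and this contradiction proves the claim.

At each time $jL$, $j\ge1$, look for a motion in $\mathcal E$ and an admissible bias that fit the data on $[(j-1)L,jL)$. The fit must reproduce the readings within $1/L$ and the signal $\bar p$ within $K$. During $[jL,(j+1)L)$, output the filter whose $b_i$ is nearest to that bias. If no fit exists, or if $t<L$, output any filter. All filters keep running, so switching causes no transient.

Suppose that $|\eta|\le1/L$ and $|\tilde p|\le K$ on the fitting interval. Then the true motion is itself a fit. The claim gives $|b-b_i|\le B_0$ for the selected filter, and (12) holds.

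For the remaining cases, decrease $\lambda$ so that $\lambda\le1/(2L)$. Then $t<L$, or $\|\eta\|_t\ge1/(3L)$, or $\|\tilde p\|_t\ge K/3$. In the first two cases $\Lambda\le Cd(t)$ for a suitable $C$. In the third, $\Lambda\le\kappa\|\tilde p\|_t$. So (12) holds at all times.

*Necessity.* Let $\mathcal M$ consist of two twins, and take $y\equiv0$. Consider the observer that outputs $p(t)$ when $\hat\omega(t)$ is at least as close to $\omega(t)$ as to $\omega'(t)$, and outputs $p'(t)$ otherwise. A wrong choice requires an input error of at least $|\delta|/2$. Hence (4) holds with $\nu=0$ and any $\gamma\ge2\sup|p-p'|/|\delta|$.

With the biases $b=\delta/2$ and $b'=-\delta/2$, the two motions produce identical readings. No bias estimate can converge to both values, so (5) fails. Section 6 shows the same failure for a physical sensor. $\square$

### A.3 Proof of Theorem 4

Let $L_H$ be the Lipschitz constant of $H$.

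*i)* By Theorem 2, it suffices to construct an aiding observer. Put $t_j=jT$ and $x_0=0$. For $j\ge1$, let $x_j$ minimize over $\mathcal D$ the function
$$J(x):=\sup_{s\in[t_j-T,t_j]}\Big|H\Big(x-\int_s^{t_j}\hat v,\ \hat v(s),\ \hat R(s)\Big)-y(s)\Big| .$$
On $[t_j,t_{j+1})$, set $\bar p(t)=x_j+\int_{t_j}^t\hat v$.

Let $J^*(x)$ be the left side of (17) with $t=t_j$ and $q=x-p(t_j)$. For all $x$,
$$|J(x)-J^*(x)|\le\Delta_j:=L_H(T+1)\sup|\hat u-u|+\sup|\eta_y|,$$
where the suprema are over $[t_j-T,t_j]$. Moreover, $J^*(p(t_j))=0$, and $J^*(x)\ge\alpha|x-p(t_j)|$ on $\mathcal D$. Thus $J$ is continuous and coercive on $\mathcal D$, so a minimizer exists, and
$$\alpha|x_j-p(t_j)|\le J(x_j)+\Delta_j\le J(p(t_j))+\Delta_j\le2\Delta_j .$$

The integration on $[t_j,t_{j+1})$ adds at most $T\sup_{[t_j,t]}|\tilde v|$ to the error. A supremum over the last $2T$ time units is at most $e^{2T}\|\cdot\|_{1,t}$. Hence (4) holds with $\lambda_0=1$ and
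$$\nu(t)=C\big(|p(0)|e^{-t}+\|\eta_y\|_{1,t}\big).$$
For $\lambda\le1$, we have $\|\nu\|_t\le C(d(t)+\|\eta_y\|_t)$, as required. The construction of this aiding observer did not use the absence of twins.

*ii)* Let a motion and its translate by $q$ belong to $\mathcal M$. Take $b=0$ and $\eta=0$, and put
$$\Delta(s):=H(p(s)+q,v(s),R(s))-H(p(s),v(s),R(s)),\qquad |\Delta(s)|\le L_H|q| .$$
The noise-free record of the translate equals the record of the original motion with $\eta_y=\Delta$. Apply (5) to both motions, with the same initial estimator state. This gives
$$|q|\le C(E_0+E_0')e^{-\lambda t}+C\|\Delta\|_t .$$

Fix any time $t_0$. Shift both motions so that $t_0$ becomes $t$, and let $t\to\infty$. Since the speed is bounded, $E_0$ and $E_0'$ grow at most linearly in $t$. In the limit,
$$|q|\le C\max_{[t_0-T,t_0]}|\Delta|+CL_He^{-\lambda T}|q| .$$
Choose $T$ with $CL_He^{-\lambda T}\le1/2$. Then (17) holds with $\alpha=1/(2C)$. $\square$
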